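\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\SA}{{\cal A}}
\newcommand{\SL}{{\cal L}}
\newcommand{\SN}{{\cal N}}
\newcommand{\SP}{{\cal P}}
\newcommand{\SR}{{\cal R}}
\newcommand{\SV}{{\cal V}}
\newcommand{\SX}{{\cal X}}
\newcommand{\BR}{\mathbb R}

\title{Feasible Estimates Without Lipschitz Continuity and With Sharp Constants: Local Polytopes of Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the loss in objective value incurred when an infeasible estimate for a separable convex problem is made feasible by local computations. Savchynskyy and Schmidt bounded the loss of their optimizing projection by the distance to the feasible set times $L_X+L_Y$, the sum of two partial Lipschitz constants. We show that this bound fails already for pairwise Markov random fields, and we construct projections with two stronger guarantees. The first needs no Lipschitz continuity: the loss is linear in the distance for every bounded separable convex objective, with a purely combinatorial constant. We determine the best such constant exactly for local polytopes of any order with at least three labels per node. The second replaces $L_X+L_Y$ on local polytopes by $(1+O(t^{-2}))\sqrt{L_X^2+L_Y^2}$ after $t$ local sweeps, uniformly in the number of nodes. We prove that no local method improves the order $t^{-2}$.
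\end{abstract}

\section{Introduction}

First order methods for large convex relaxations usually produce primal estimates that violate the coupling constraints at every finite iteration. Such an estimate gives no upper bound on the optimum, and hence no duality gap. The Euclidean projection would repair it, but is itself a global problem. One therefore looks for maps that are assembled from small local problems and lose little in the objective. The standard test case is the local polytope relaxation of inference in Markov random fields (MRFs) \cite{Werner,WJ}.

Savchynskyy and Schmidt \cite{SS} proposed such a map, the {\em optimizing projection} $\SP$. Given $z=(x,y)$, it projects $x$ onto the set of values that can be completed to a point of the feasible set $D$, and then minimizes the objective $f$ over $y$. Their main theorem asserts that
\begin{equation}\label{old}
|f(\SP(z))-f^*|\le |f(z)-f^*|+(L_X+L_Y)\dist(z,D).
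\end{equation}
Here $f$ is convex with Lipschitz constants $L_X$ in $x$ and $L_Y$ in $y$, $f^*=\min_D f$, and $\dist$ is the Euclidean distance.

\paragraph{Motivation: Why Another Bound Is Needed.}
There are three reasons. (i) Inequality \eqref{old} is false as stated; see Examples~\ref{star} and~\ref{cone}. (ii) Free energies are not Lipschitz-continuous, and hard constraints make $L_Y$ infinite. In \cite{SS} this is regarded as a limitation of all projection methods. (iii) In higher order relaxations the prescribed marginals of a factor need not admit a joint distribution. The first step of $\SP$ then no longer splits into small problems.

\paragraph{Contribution.}
We remove the Lipschitz hypothesis for a general class of separable problems, which includes local polytopes of every order. For Lipschitz objectives on local polytopes we obtain a constant that tends to that of the Euclidean projection, and is thus eventually smaller than the one claimed in \eqref{old} whenever $L_X,L_Y>0$. Both results come with matching lower bounds.

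\paragraph{Formulation of the Main Result.}
We first describe the pairwise case. Take a graph of maximum degree $d$ with at most $q$ labels per node. Its local polytope $\SL$ consists of distributions $\mu_v$ on the nodes and $\mu_{uv}$ on the edges such that the marginal $\mu_{uv}[v]$ of each edge at each endpoint equals $\mu_v$.

Let $\mu$ be an arbitrary collection of such distributions, not necessarily consistent. Let $\delta(\mu)$ be its distance to $\SL$, measured as a sum of total variation distances. Let $f=\sum f_v(\mu_v)+\sum f_{uv}(\mu_{uv})$, where each term is closed, convex and takes values in an interval of length $\Omega$. Define
\begin{align*}
\mu'_v&:=\text{the normalized entrywise maximum of $\mu_v$ and all $\mu_{uv}[v]$},\\
\mu'_{uv}&:=\text{a minimizer of $f_{uv}$ among the distributions with marginals $\mu'_u,\mu'_v$}.
\end{align*}
{\bf The main result} has two parts. First, {\em the point $\mu'$ is feasible and}
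\begin{equation}\label{introA}
f(\mu')\le f(\mu)+(2d+2)\,\Omega\,\delta(\mu).
\end{equation}
Second, {\em there is a map $\SP_t$ into $\SL$, computed in $t$ local sweeps and one repair step, such that for every vector $z$ and every $L$-Lipschitz function $f$}
\begin{equation}\label{introB}
|f(\SP_t(z))-f^*|\le |f(z)-f^*|+\Big(1+\frac{4q^2}{t^2}\Big)L\dist(z,\SL).
\end{equation}
Note the following.
\begin{itemize}
\item For a feasible $u$, an inequality $f(u)\le f(z)+e$ implies $|f(u)-f^*|\le|f(z)-f^*|+e$. So \eqref{introA} also gives a bound of the form \eqref{old}.
\item The constant in \eqref{introA} depends neither on $q$ nor on the number of nodes. On a $d$-regular graph with three labels no method achieves less than $2d+1$. The Euclidean projection satisfies no inequality of this form.
\item In \eqref{introB} one may take $L=\sqrt{L_X^2+L_Y^2}$, by the Cauchy--Schwarz inequality. The factor in front of $L$ does not depend on the graph.
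\end{itemize}

\paragraph{Related Work on MRF Inference.}
Meshi, Jaakkola and Globerson \cite{MJG} first enforce the marginalization equations and then mix all factors with the uniform distribution. Raghavendra and Steurer \cite{RS} use a similar pair of steps for constraint satisfaction problems. The mixing weight is common to all factors and grows with the table size, so a single bad factor is paid for throughout the model. Our higher order construction keeps their two-step pattern and replaces the second step.

Lee, Pacchiano, Bartlett and Jordan \cite{LPBJ} apply the transport rounding of Altschuler, Weed and Rigollet \cite{AWR} to each edge. This controls the $\ell_1$ displacement independently of $q$, and so handles linear objectives on pairwise models. The related coupling argument of Holenstein \cite{Hol} does not by itself give consistency on larger overlaps, as Lancien and Winter \cite{LW} point out for no-signalling correlations. We are not aware of an earlier bound of the form \eqref{introA} or \eqref{introB}, even for pairwise models.

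\paragraph{Related Work on Restoring Feasibility.}
Moving along a segment towards a strictly feasible point is a classical source of error bounds \cite{Rob}. Renegar \cite{Ren} uses it to dispense with Lipschitz continuity. The constants then depend on the depth of that point in the feasible set. We use convexity along segments in the same way, but each block has its own step length and its own endpoint, chosen from the violation. The local resets that make this possible resemble the resampling of Moser and Tardos \cite{MT}.

The iteration behind \eqref{introB} is a standard accelerated dual method \cite{Nes,Tseng}; such a method was combined with transport rounding in \cite{DGK}. What we add is a repair whose constant is independent of the model size, and the lower bound.

\paragraph{Content and Organization of the Paper.}
Section~\ref{general} treats general separable problems. Section~\ref{mrf} gives explicit constructions for local polytopes, and Section~\ref{algs} connects them to optimization algorithms. Section~\ref{tight} proves the lower bounds, and Section~\ref{concl} concludes.

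\section{Dominating Projection}\label{general}

Let the {\em blocks} $K_1,\dots,K_N$ be non-empty compact convex subsets of Euclidean spaces, and let $K=\prod_jK_j$. The feasible set is $D=K\cap\SA\neq\emptyset$, where $\SA$ is an affine subspace of the affine hull of $K$. We write $\|\cdot\|$ for the Euclidean norm and $\Pi$ for the Euclidean projection.

On the linear space parallel to $K_j$ we also use the norm
\[
|e|=\min\{\eta\ge0\colon e\in\eta(K_j-K_j)\}.
\]
For a probability simplex this is the total variation norm $\frac12\|e\|_1$. Put
\[
|z-u|=\sum_j|z_j-u_j|,\qquad \delta(z)=\min_{u\in D}|z-u|.
\]
An objective $f(z)=\sum_jf_j(z_j)$ is called {\em $\Omega$-bounded} if each $f_j\colon K_j\to\BR$ is convex and lower semicontinuous, with $\sup f_j-\inf f_j\le\Omega$.

\begin{definition}
For $\xi\in K_j$ let $C_s(\xi)=(1-s)\xi+sK_j$ if $0\le s\le1$, and $C_s(\xi)=K_j$ if $s>1$. A point $u\in K$ {\em dominates} $z\in K$ with weights $s_j$ if $u_j\in C_{s_j}(z_j)$ for all $j$.
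\end{definition}

The sets $C_s(\xi)$ increase with $s$. In a simplex the condition reads $u_j\ge(1-s_j)z_j$. By convexity, domination implies
\begin{equation}\label{dom}
|u_j-z_j|\le s_j\quad\text{and}\quad f(u)\le f(z)+\Omega\sum_js_j
\end{equation}
for all $\Omega$-bounded $f$ simultaneously.

\subsection{Two Groups of Variables}

Consider blocks $x_i\in X_i$ and $y_j\in Y_j$ coupled by linear equations $A_{ij}y_j=x_i$, $i\in I_j$. Assume that $1\le|I_j|\le k$, that each $i$ lies in at most $d$ of the sets $I_j$, and that
\begin{equation}\label{onto}
y\mapsto(A_{ij}y)_{i\in I_j}\quad\text{maps $Y_j$ onto }\prod_{i\in I_j}X_i.
\end{equation}
This covers the separable linear programs of \cite{SS} whenever their blocks are bounded and the minimization over $y$ is solvable for all $x\in\prod_iX_i$. Our blocks need not be polyhedral.

\begin{definition}\label{defproj}
For $z=(x,y)\in K$ let $\Xi_i$ be the set consisting of $x_i$ and all $A_{ij}y_j$ with $i\in I_j$. Let $s_i\in[0,1]$ be the least $s$ for which the sets $C_s(\xi)$, $\xi\in\Xi_i$, have a common point. The {\em dominating projection} $z'=(x',y')\in D$ is given by
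\begin{align}
x'_i&\in\bigcap_{\xi\in\Xi_i}C_{s_i}(\xi),\label{stepx}\\
y'_j&\in\argmin\{f_j(y)\colon y\in Y_j,\ A_{ij}y=x'_i\text{ for }i\in I_j\}.\label{stepy}
\end{align}
\end{definition}

Step \eqref{stepy} is taken from \cite{SS}. Step \eqref{stepx} is a small convex problem. For a simplex its solution is the normalized entrywise maximum of $\Xi_i$. The following examples show why the first step has to change.

\begin{example}\label{star}
Take the local polytope of a star with center $c$, $d$ leaves and labels $\{0,1\}$. Let $x$ be the node variables and $y$ the edge variables. Let each edge cost $1$ if $c$ has label $1$, and let all other costs be zero. Then $f^*=0$, $L_X=0$ and $L_Y=\sqrt{2d}$.

Let $z$ represent the all-zero labeling, except that $z_c=(1-\eps,\eps)$. Then $f(z)=0$ and $\dist(z,D)\le\sqrt2\eps$. The optimizing projection keeps $z_c$, so $f(\SP(z))=d\eps$. The right side of \eqref{old} is at most $2\sqrt d\,\eps$, so \eqref{old} fails for $d\ge5$. The proof in \cite{SS} pairs the $x$-part of $\SP(z)$ with the $y$-part of $\Pi_D(z)$, and that pair need not be feasible.
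\end{example}

\begin{example}\label{cone}
For non-polyhedral blocks even convergence can fail. Let $X$ be the unit disc, $x^*$ a point of its boundary, and $Y\subset\BR^3$ the convex hull of $X\times\{1\}$ and $(x^*,0)$. Impose $(y_1,y_2)=x$ and let $f=y_3$. A boundary point $x\ne x^*$ is extreme in $X$, so its only feasible completion is $y=(x,1)$. As such points tend to $x^*$, the estimates $z=(x,(x^*,0))$ tend to the optimum, while $f(\SP(z))=f^*+1$.
\end{example}

\begin{theorem}\label{two}
For every $z\in K$ and every $\Omega$-bounded $f$, the dominating projection satisfies
\begin{equation}\label{twobound}
f(z')\le f(z)+(d+1)\,\Omega\sum_is_i\le f(z)+k(d+1)\,\Omega\,\delta(z).
\end{equation}
\end{theorem}

\begin{proof}
Fix $j$ and let $t_j=\max_{i\in I_j}s_i$. By \eqref{stepx}, for each $i\in I_j$ there is $\tilde x_i\in X_i$ with $x'_i=(1-t_j)A_{ij}y_j+t_j\tilde x_i$. By \eqref{onto}, some $\tilde y\in Y_j$ has $A_{ij}\tilde y=\tilde x_i$ for all $i\in I_j$. Hence $(1-t_j)y_j+t_j\tilde y$ is admissible in \eqref{stepy}. Since $\sum_jt_j\le d\sum_is_i$, the first inequality follows from \eqref{dom}.

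Next we show that
\begin{equation}\label{si}
s_i\le\sum_{\xi\in\Xi_i}|\xi-c|\qquad\text{for every }c\in X_i.
\end{equation}
Write $\xi-c=\eta_\xi(p_\xi-p'_\xi)$ with $\eta_\xi=|\xi-c|$ and $p_\xi,p'_\xi\in X_i$. Put $\sigma=\sum_\xi\eta_\xi$. Because $c+\eta_\xi p_\xi=\xi+\eta_\xi p'_\xi$, the point $(c+\sum_\xi\eta_\xi p_\xi)/(1+\sigma)$ lies in $C_{\sigma/(1+\sigma)}(\xi)$ for every $\xi$. This proves \eqref{si}.

Let $(x^\circ,y^\circ)\in D$ attain $\delta(z)$, and take $c=x^\circ_i$. Since $A_{ij}Y_j\subseteq X_i$, we have $|A_{ij}y_j-x_i^\circ|\le|y_j-y_j^\circ|$. Each $j$ occurs for at most $k$ indices $i$, so $\sum_is_i\le k\delta(z)$.
\end{proof}

\begin{remark}
The Euclidean projection obeys no such bound. Take $z$ from Example~\ref{star} with $d=1$. Let $\alpha,\beta,\gamma$ be the entries $10$, $11$, $01$ of a feasible edge table. The squared distance from the corresponding point to $z$ is
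\[
2(\alpha+\beta-\eps)^2+2(\beta+\gamma)^2+\alpha^2+\beta^2+\gamma^2+(\alpha+\beta+\gamma)^2 .
\]
Over $\alpha,\beta,\gamma\ge0$ it is least at $(6\eps/15,\,2\eps/15,\,0)$. So the projection raises the $1$-bounded objective $\max\{0,1-\mu_c(1)/\eps\}$ by $7/15$, although $\delta(z)\le\eps$.
\end{remark}

\subsection{Overlapping Blocks}

Higher order relaxations violate \eqref{onto}. We replace it by a condition on $D$ itself. Fix a reflexive and symmetric neighborhood relation on the blocks, with $|\SN(i)|\le\Delta$ for all $i$.

\begin{definition}
The set $D$ is {\em locally resettable} if for all $u\in D$, all $i$ and all $p\in K_i$ there is $w\in D$ with $w_i=p$ and $w_j=u_j$ for $j\notin\SN(i)$. Any such $w$ is a {\em reset} of block $i$ of $u$ to $p$.
\end{definition}

No continuity of the resets is required. Let $z\in K$ be the estimate. Let $a\in\SA$ be an {\em anchor}, that is, a point which satisfies the equations but may lie outside $K$. Write
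\[
z_i-a_i=\eta_i(p_i-p'_i),\qquad \eta_i=|z_i-a_i|,\quad p_i,p'_i\in K_i,
\]
and put
\[
\Lambda_j=\sum_{i\in\SN(j)}\eta_i,\qquad \Lambda=\max_j\Lambda_j,\qquad h=\frac1{1+\Lambda}.
\]
Starting from any $u^0\in D$, iterate
\begin{equation}\label{iter}
u^{t+1}=u^t+h\Big(a-u^t+\sum_i\eta_i\,(w^{t,i}-u^t)\Big),
\end{equation}
where $w^{t,i}$ is a reset of block $i$ of $u^t$ to $p_i$.

\begin{theorem}\label{reset}
Let $D$ be locally resettable. Then every $u^t$ lies in $D$ and dominates $z$ with weights $\Lambda_j+(1-h)^t$. If $0<\gamma\le1$ and $t\ge1+(1+\Lambda)\ln(N/\gamma)$, then every $\Omega$-bounded $f$ satisfies
\begin{equation}\label{resetbound}
f(u^t)\le f(z)+(\Delta+\gamma)\,\Omega\,|z-a|.
\end{equation}
Every accumulation point of $(u^t)$ lies in $D$, dominates $z$ with weights $\Lambda_j$, and satisfies \eqref{resetbound} with $\gamma=0$.
\end{theorem}

\begin{proof}
Suppose $u^t\in D$. Then $u^{t+1}$ is an affine combination of points of $\SA$, so it lies in $\SA$. Only the resets with $i\in\SN(j)$ affect block $j$. Moreover $a_j+\eta_jw_j^{t,j}=a_j+\eta_jp_j=z_j+\eta_jp'_j$. Therefore
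\begin{equation}\label{block}
u_j^{t+1}=\omega_ju_j^t+h\Big(z_j+\eta_jp'_j+\sum_{i\in\SN(j)\setminus\{j\}}\eta_iw_j^{t,i}\Big),
\end{equation}
where $\omega_j=1-h(1+\Lambda_j)\in[0,1-h]$. This is a convex combination of points of $K_j$, so $u^{t+1}\in D$.

Expanding the term $\omega_ju_j^t$ in \eqref{block} recursively represents $u_j^t$ as a convex combination of points of $K_j$ in which $z_j$ has weight
\[
h(1+\omega_j+\dots+\omega_j^{t-1})=\frac{1-\omega_j^t}{1+\Lambda_j}\ge1-\Lambda_j-(1-h)^t .
\]
This is the claimed domination.

We have $\sum_j\Lambda_j\le\Delta|z-a|$ and $1-h\le\Lambda\le|z-a|$. For the stated $t$ this gives
\[
N(1-h)^t\le N\Lambda e^{-h(t-1)}\le\gamma|z-a|.
\]
Now \eqref{dom} yields \eqref{resetbound}. The last assertion follows from compactness of the blocks and \eqref{dom}.
\end{proof}

\subsection{Lipschitz Objectives}

We return to the Euclidean setting of \eqref{old}. Write $D=\{w\in K\colon Bw=b\}$, where $B$ has operator norm at most $1$. A map $\SR\colon K\to D$ is an {\em $H$-repair} if
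\[
\|\SR(w)-w\|\le H\|Bw-b\|\qquad\text{for all }w\in K.
\]

Let $z$ be any vector, not necessarily in $K$. Put $\alpha_n=n/2$, $\beta_n=n(n+1)/4$ and $\lambda_0=\zeta_0=0$. For $n=1,\dots,t$ compute
\begin{equation}\label{acc}
\begin{gathered}
\kappa_n=\frac{\beta_{n-1}\lambda_{n-1}+\alpha_n\zeta_{n-1}}{\beta_n},\qquad
w^n=\Pi_K(z-B^\top\kappa_n),\qquad r_n=Bw^n-b,\\
\lambda_n=\kappa_n+r_n,\qquad \zeta_n=\zeta_{n-1}+\alpha_nr_n .
\end{gathered}
\end{equation}
Finally put $\bar w=\sum_{n\le t}\alpha_nw^n/\beta_t\in K$ and $\SP_t(z)=\SR(\bar w)$.

\begin{theorem}\label{lip}
If $\SR$ is an $H$-repair, then $\|\SP_t(z)-z\|\le(1+2H^2/t^2)\dist(z,D)$. Consequently, every $L$-Lipschitz function $f$ satisfies
\begin{equation}\label{lipbound}
|f(\SP_t(z))-f^*|\le|f(z)-f^*|+\Big(1+\frac{2H^2}{t^2}\Big)L\dist(z,D).
\end{equation}
\end{theorem}

\begin{proof}
Let $\phi(w)=\frac12\|w-z\|^2$ and $g(\lambda)=\min_{w\in K}\{\phi(w)+\la\lambda,Bw-b\ra\}$. Then $g\le\frac12\dist(z,D)^2$, and $w^n$ attains $g(\kappa_n)$. For $w\in K$, strong convexity and $\|B\|\le1$ give, respectively,
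\begin{align*}
\phi(w)+\la\kappa_n,Bw-b\ra&\ge g(\kappa_n)+\tfrac12\|w-w^n\|^2,\\
\la r_n,Bw-b\ra=\|r_n\|^2+\la r_n,B(w-w^n)\ra&\ge\tfrac12\|r_n\|^2-\tfrac12\|w-w^n\|^2 .
\end{align*}
Adding them shows that $g(\lambda_n)\ge g(\kappa_n)+\frac12\|r_n\|^2$. Since $\beta_n=\beta_{n-1}+\alpha_n\ge\alpha_n^2$, we obtain
\begin{align*}
\beta_ng(\lambda_n)&\ge\beta_n\phi(w^n)+\la\beta_{n-1}\lambda_{n-1}+\alpha_n\zeta_{n-1},r_n\ra+\tfrac12\alpha_n^2\|r_n\|^2\\
&\ge\beta_{n-1}g(\lambda_{n-1})+\alpha_n\phi(w^n)+\tfrac12\|\zeta_n\|^2-\tfrac12\|\zeta_{n-1}\|^2 .
\end{align*}
Sum over $n$, and use the convexity of $\phi$ and the identity $\zeta_t=\beta_t(B\bar w-b)$. The result is
\[
\|\bar w-z\|^2+\beta_t\|B\bar w-b\|^2\le\dist(z,D)^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\|\SR(\bar w)-z\|\le\|\bar w-z\|+H\|B\bar w-b\|\le\sqrt{1+H^2/\beta_t}\,\dist(z,D).
\]
The square root is at most $1+2H^2/t^2$.
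\end{proof}

\section{MRF Inference and Dominating Projections}\label{mrf}

To apply Theorems~\ref{reset} and~\ref{lip} we need an anchor and a repair that are local, with constants independent of the size of the model. This section constructs both.

\subsection{Local Polytopes of Any Order}

\paragraph{Preliminaries.}
Let $\SV$ be a finite set of nodes with finite label sets $\SX_v$. A model is a finite family of non-empty {\em factors} $S\subseteq\SV$. A {\em table} on $S$ is a real function on $\SX_S=\prod_{v\in S}\SX_v$. Its marginal on $T\subseteq S$ is denoted $\mu_S[T]$, and $\mu_S[\emptyset]$ is its total mass. The block $K_S$ is the simplex of probability tables.

The space $\SA$ is defined by $\mu_S[\emptyset]=1$ for all $S$, together with a list of equations
\begin{equation}\label{cons}
\mu_S[T]=\mu_R[T],\qquad T\subseteq S\cap R.
\end{equation}
The list contains all such equations with $|T|=1$ and is otherwise arbitrary. The {\em local polytope} is $\SL=K\cap\SA$. This includes cluster relaxations and the Sherali--Adams hierarchy. In a {\em pairwise} model the factors are the nodes and edges of a simple graph.

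Two factors are neighbors if they intersect. Let $\Delta$ be the largest number of neighbors of a factor, itself included. Put $k=\max|S|$, $Q=\max|\SX_S|$ and $q=\max|\SX_v|$. A map on a given model has {\em radius} $r$ if each output table depends only on the input data of factors at most $r$ neighbor steps away.

\paragraph{Anchors.}
Let $M_v$ replace a table by its average over the label of $v$. On tables that do not involve $v$ it is the identity. Order the nodes and put
\[
G_v=(I-M_v)\prod_{v'<v}M_{v'}.
\]
The operators $M_v$ commute with each other and with marginalization, and they do not increase the $\ell_1$ norm. Hence $G_v$ commutes with marginalization, has $\ell_1$ operator norm at most $2$, and annihilates tables that do not involve $v$. By telescoping, every table $\nu$ on $S$ satisfies
\begin{equation}\label{tele}
\nu=\nu[\emptyset]\,{\rm unif}_S+\sum_{v\in S}G_v\nu,
\end{equation}
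where ${\rm unif}_S$ is the uniform distribution.

Given $\mu\in K$, solve one small linear program for each node $v$: minimize $\sum_{S\ni v}|b^v_S-\mu_S|$ over tables $b_S^v\in K_S$, $S\ni v$, subject to those equations \eqref{cons} for which $v\in T$. Put
\begin{equation}\label{anchor}
a_S={\rm unif}_S+\sum_{v\in S}G_vb^v_S .
\end{equation}

\begin{lemma}\label{anch}
The point \eqref{anchor} lies in $\SA$ and satisfies $|\mu-a|\le2k\,\delta(\mu)$. Both $\mu\mapsto a$ and $\Pi_\SA$ have radius $1$.
\end{lemma}

\begin{proof}
We have $a_S[T]={\rm unif}_T+\sum_{v\in T}G_v(b_S^v[T])$. So $a_S$ has mass $1$, and each equation \eqref{cons} holds term by term. Let $\mu^\circ\in\SL$ attain $\delta(\mu)$. Its tables are admissible in every node's program. By \eqref{tele},
\[
|\mu-a|\le2\sum_v\sum_{S\ni v}|b_S^v-\mu_S|\le2\sum_v\sum_{S\ni v}|\mu^\circ_S-\mu_S|\le2k\,\delta(\mu).
\]
The radius of $\mu\mapsto a$ is clear from the construction.

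Let $\SA_0$ be the linear space parallel to $\SA$. Acting on all tables at once, the $M_v$ are commuting orthogonal projectors that preserve $\SA_0$. So each $G_v$ is an orthogonal projector commuting with $\Pi_{\SA_0}$. By \eqref{tele}, $\Pi_{\SA_0}=\sum_vG_v\Pi_{\SA_0}$. The term for $v$ is the orthogonal projector onto $\SA_0\cap{\rm range}\,G_v$. This subspace is supported on the factors containing $v$, and is cut out of ${\rm range}\,G_v$ by the equations with $v\in T$. Hence $\Pi_\SA(w)={\rm unif}+\Pi_{\SA_0}(w)$ has radius $1$, and costs one small least squares problem per node.
\end{proof}

\paragraph{Dominating Projection.}
For local polytopes the limit of \eqref{iter} has a closed form. Given $\mu\in K$ and $a\in\SA$, let $\pi_S=\max\{\mu_S-a_S,0\}$ entrywise. Its mass is $\eta_S=|\mu_S-a_S|$. For each factor $R$ separately, put $m_\emptyset=1$ and compute, for non-empty $T\subseteq R$ in order of size,
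\begin{equation}\label{closed}
m_T=\frac{a_R[T]+\sum_{S\colon S\cap T\ne\emptyset}\pi_S[S\cap T]\otimes m_{T\setminus S}}{1+\sum_{S\colon S\cap T\ne\emptyset}\eta_S}.
\end{equation}
The output table is $\hat\mu_R=m_R$.

\begin{theorem}\label{poly}
For every anchor $a$, the point $\hat\mu$ lies in $\SL$ and dominates $\mu$ with weights $\Lambda_R=\sum_{S\cap R\neq\emptyset}\eta_S$. With the anchor \eqref{anchor}, the map $\mu\mapsto\hat\mu$ has radius $2$, and
\begin{equation}\label{polybound}
f(\hat\mu)\le f(\mu)+2k\Delta\,\Omega\,\delta(\mu)
\end{equation}
for every $\Omega$-bounded $f$, whatever the numbers of nodes and labels.
\end{theorem}

\begin{proof}
For $\nu\in\SL$ and a distribution $p$ on $\SX_S$, define
\begin{equation}\label{over}
w_R=p[R\cap S]\otimes\nu_R[R\setminus S]\qquad\text{for all factors }R.
\end{equation}
The marginal $w_R[T]=p[T\cap S]\otimes\nu_R[T\setminus S]$ is determined by $p$ and $\nu_R[T]$. Hence $w\in\SL$. Also $w_S=p$, and $w_R=\nu_R$ when $R\cap S=\emptyset$. So \eqref{over} is a reset.

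Run \eqref{iter} with these resets and with $p_S=\pi_S/\eta_S$, omitting factors with $\eta_S=0$. The iteration separates over the factors:
\[
u_R^{t+1}=\omega_Ru_R^t+h\Big(a_R+\sum_{S\cap R\ne\emptyset}\pi_S[S\cap R]\otimes u_R^t[R\setminus S]\Big).
\]
The linear part of this map has $\ell_1$ operator norm at most $\omega_R+h\Lambda_R=1-h<1$. So $u^t$ converges to some $\nu$. By Theorem~\ref{reset}, $\nu$ lies in $\SL$ and dominates $\mu$ with weights $\Lambda_R$.

Marginalizing the fixed point equation to $T\subseteq R$ gives
\[
(1+\Lambda_R)\,\nu_R[T]=a_R[T]+\sum_{S\cap R\ne\emptyset}\pi_S[S\cap T]\otimes\nu_R[T\setminus S].
\]
A term with $S\cap T=\emptyset$ equals $\eta_S\nu_R[T]$ and cancels against the left side. What remains is \eqref{closed}. By induction on $|T|$ we get $\nu_R[T]=m_T$, so $\nu=\hat\mu$.

Inequality \eqref{polybound} now follows from Theorem~\ref{reset} and Lemma~\ref{anch}. Formula \eqref{closed} reads $\mu$ and $a$ only on the neighbors of $R$, which gives the radius.
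\end{proof}

\begin{remark}
The same proof of \eqref{polybound} applies to locally consistent density matrices, such as those studied in \cite{LRB}. Marginals become partial traces, $\pi_S$ becomes the spectral positive part, the $\ell_1$ norm becomes the trace norm, and the node programs become semidefinite.
\end{remark}

\subsection{The Euclidean Bound}

We use \eqref{acc} with $Bw-b=w-\Pi_\SA(w)$, so that $B$ is an orthogonal projector.

\begin{theorem}\label{eucl}
For every local polytope and every $t\ge1$ there is a map $\SP_t$ into $\SL$, of radius $t+1$, such that for all $z$ and all $L$-Lipschitz $f$
\[
|f(\SP_t(z))-f^*|\le|f(z)-f^*|+\Big(1+\frac{\Delta^2Q}{t^2}\Big)L\dist(z,\SL).
\]
For pairwise models $\Delta^2Q$ can be replaced by $4q^2$.
\end{theorem}

\begin{proof}
A table $e$ of mass zero with $m$ entries satisfies $\|e\|\le\sqrt2\,|e|$ and $|e|\le\frac12\sqrt m\,\|e\|$. Fix $w\in K$ and let $a=\Pi_\SA(w)$.

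In the general case let $\SR(w)$ be given by \eqref{closed} with $\mu=w$ and this anchor. By Theorem~\ref{poly} and \eqref{dom},
\[
\|\SR(w)-w\|^2\le2\sum_R\Lambda_R^2\le2\Delta^2\sum_S\eta_S^2\le\tfrac12\Delta^2Q\,\|w-a\|^2 .
\]
So $\SR$ is an $H$-repair with $2H^2=\Delta^2Q$.

In the pairwise case let $\sigma_v$ be the mean of $w_S[v]$ over the factors $S\ni v$. We use the coupling argument of \cite{Hol}. In each factor $S$, pass the label of each $v\in S$ through the Markov kernel of a maximal coupling of $w_S[v]$ with $\sigma_v$. This defines $\SR(w)\in\SL$ with $|\SR(w)_S-w_S|\le\sum_{v\in S}|w_S[v]-\sigma_v|$. Therefore
\[
\|\SR(w)-w\|^2\le q\sum_v\sum_{S\ni v}\|w_S[v]-\sigma_v\|^2\le q\sum_v\sum_{S\ni v}\|(w_S-a_S)[v]\|^2\le2q^2\|w-a\|^2 .
\]
The second inequality holds because the mean minimizes the sum of squares and $a_S[v]$ does not depend on $S$. The third is the Cauchy--Schwarz inequality. Here $2H^2=4q^2$.

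Theorem~\ref{lip} gives both bounds. All $\kappa_n$ lie in the range of $B$, so $B^\top\kappa_n=\kappa_n$, and $\Pi_K$ acts on each table separately. By Lemma~\ref{anch} and induction, $w^n$ has radius $n-1$. The repair adds at most $2$.
\end{proof}

\subsection{Hard Constraints}

Consider a pairwise model in which some pairs of labels are forbidden. Assume that every node has a {\em safe} label, one that occurs in no forbidden pair. Dummy labels in assignment problems are of this kind. The assumption also holds in the two-node example used in \cite{SS} to show that infinite potentials can make the loss of a projection arbitrarily large.

Let $K^0\subseteq K$ consist of the points with no mass on forbidden pairs. Below, $\delta$ is still the distance to the whole polytope $\SL$.

\begin{corollary}\label{hard}
For $\mu\in K^0$, iteration \eqref{iter} yields after $\lceil1+(1+\Lambda)\ln N\rceil$ steps a point $\nu\in\SL\cap K^0$ with
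\[
f(\nu)\le f(\mu)+4(\Delta^2+1)\,\Omega\,\delta(\mu)
\]
for every $f$ that is $\Omega$-bounded on $K^0$. In particular, only the finite potentials enter the bound.
\end{corollary}

\begin{proof}
To reset a factor $S$ to $p$, let $U$ be the union of the neighbors of $S$. Extend $p$ by safe labels on $U\setminus S$, and apply \eqref{over} with $U$ in place of $S$. Every edge other than $S$ is then unchanged or has a safe label at an endpoint. So $\SL\cap K^0$ is locally resettable with respect to two-step neighborhoods, which have at most $\Delta^2$ elements. The all-safe labeling serves as $u^0$.

Let $\sigma_v$ be the mean of $\mu_S[v]$ over $S\ni v$, and let $e_v$ be the point mass at the safe label. Put $a_v=\sigma_v$ and
\[
a_{uv}=\mu_{uv}+(\sigma_u-\mu_{uv}[u])\otimes e_v+e_u\otimes(\sigma_v-\mu_{uv}[v]).
\]
This point lies in $\SA$ and vanishes on forbidden pairs, so it is an anchor for $K^0$. If $\mu^\circ\in\SL$ attains $\delta(\mu)$, the triangle inequality gives
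\[
|\mu-a|\le\sum_v\sum_{S\ni v}|\mu_S[v]-\sigma_v|\le2\sum_v\sum_{S\ni v}|\mu_S[v]-\mu_v^\circ|\le4\delta(\mu).
\]
Apply Theorem~\ref{reset} with $\gamma=1$.
\end{proof}

\section{Application to Algorithmic Schemes}\label{algs}

We consider the three types of estimates discussed in \cite{SS}.

\paragraph{Saddle-Point Algorithms.}
Their iterates need not lie in $K$. Theorem~\ref{eucl} accepts arbitrary vectors, so it applies without preprocessing.

\paragraph{Subgradient Ascent.}
Averaging the optimal labelings of the subproblems gives probability tables, that is, a point of $K$. Theorem~\ref{poly} applies directly, and so does Theorem~\ref{two} for pairwise models.

\paragraph{Smoothing and Tree-Reweighted Free Energy.}
Take a pairwise model with potentials $\theta$ and maximum degree $d$, whose edges are partitioned into two spanning forests. Let $E^i$ be the energy consisting of half of each unary potential and the pairwise potentials of forest $i$. For $\rho>0$ the smoothed dual is
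\[
\hat U_\rho(\lambda)=-\rho\sum_{i=1}^2\log\sum_x\exp\Big(-\frac1\rho\Big(E^i(x)-(-1)^i\sum_v\lambda_v(x_v)\Big)\Big).
\]
Let $\mu=(\mu^1,\mu^2)$ collect the node and edge marginals of the two Gibbs distributions. Then $\nabla\hat U_\rho(\lambda)=(\mu_v^1-\mu_v^2)_{v\in\SV}$.

Root every tree. As in \cite{GJ}, let ${\rm Ent}^i$ be the sum over forest $i$ of the root entropies and of the conditional entropies of each child given its parent. Put
\[
\hat E_\rho(\mu)=\sum_{i=1}^2\big(E^i(\mu^i)-\rho\,{\rm Ent}^i(\mu^i)\big),
\]
with $E^i$ extended linearly to tables. On $\SL$, where the two copies of each node agree, this is the tree-reweighted free energy. Conditional entropy is concave in the edge table and lies in $[0,\log q]$. Hence $\hat E_\rho$ is $\Omega$-bounded with $\Omega=\max_S(\max\theta_S-\min\theta_S)+\rho\log q$.

\begin{corollary}
Let $\mu'\in\SL$ have $\mu'_v$ proportional to $\max\{\mu_v^1,\mu_v^2\}$ and edge tables given by \eqref{stepy}. Then the duality gap satisfies
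\[
\hat E_\rho(\mu')-\hat U_\rho(\lambda)\le\Big(\|\lambda\|_\infty+\frac{d+2}2\,\Omega\Big)\|\nabla\hat U_\rho(\lambda)\|_1 .
\]
\end{corollary}

\begin{proof}
By the chain rule, ${\rm Ent}^i(\mu^i)$ is the entropy of the $i$-th Gibbs distribution. Therefore $\hat U_\rho(\lambda)=\hat E_\rho(\mu)+\la\lambda,\nabla\hat U_\rho(\lambda)\ra$. Apply Theorem~\ref{two} with the $\mu_v^1$ as $x$-blocks, and with the edge tables and the $\mu_v^2$ as $y$-blocks. Each node is coupled to at most $d+1$ of the $y$-blocks, and $\Xi_v=\{\mu_v^1,\mu_v^2\}$. By \eqref{si}, $\sum_vs_v\le\frac12\|\nabla\hat U_\rho(\lambda)\|_1$. The first inequality of \eqref{twobound} gives the claim.
\end{proof}

Unlike the estimate for this objective in \cite{SS}, the bound does not deteriorate when marginals approach zero.

\section{Tightness Analysis}\label{tight}

\paragraph{The Constant Without Lipschitz Continuity.}
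The first result holds for each individual model. Its lower bound applies to all methods, local or not.

\begin{theorem}\label{lowA}
Take any model with $\Delta\ge2$ and at least three labels per node. The least constant $c$ such that
\[
\min_{\nu\in\SL}f(\nu)\le f(\mu)+c\,\Omega\,\delta(\mu)
\]
holds for all $\mu\in K$ and all $\Omega$-bounded $f$ is exactly $\Delta$.
\end{theorem}

\begin{proof}
Theorem~\ref{poly}, with an anchor $a\in\SL$ attaining $\delta(\mu)$, shows that $c=\Delta$ suffices.

For the converse fix a factor $S$ with $\Delta$ neighbors, and let $0<\eps<1$. Write ${\bf 0},{\bf 1},{\bf 2}$ for the constant labelings. Let every table of $\mu$ put mass $1-\eps$ on ${\bf 0}$. The remaining mass is on ${\bf 1}$ in $S$, and on ${\bf 2}$ in all other factors. Changing $\mu_S$ alone makes $\mu$ feasible, so $\delta(\mu)\le\eps$. Define
\begin{align*}
f_S(\nu_S)&=\max\{1-\nu_S({\bf 1})/\eps,\ \nu_S(\text{some label is }2)\},\\
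f_R(\nu_R)&=\max\{1-\nu_R({\bf 2})/\eps,\ \nu_R(\text{some label is }1)\},\qquad R\ne S.
\end{align*}
These functions are convex with values in $[0,1]$, and $f(\mu)=0$.

Let $\nu\in\SL$ and $F=f(\nu)$. Then $\nu_S({\bf 1})\ge\eps(1-F)$, and $\nu_R({\bf 2})\ge\eps(1-F)$ for $R\ne S$. Let $R\ne S$ be a neighbor of $S$; there is at least one. The tables $\nu_R$ and $\nu_S$ have the same marginal at a common node. Hence both $f_R(\nu_R)$ and $f_S(\nu_S)$ are at least $\eps(1-F)$. Summing over the $\Delta$ neighbors of $S$ gives $F\ge\Delta\eps(1-F)$. Thus $c\ge\Delta/(1+\Delta\eps)$, and we let $\eps\to0$.
\end{proof}

So the local bound \eqref{polybound} is optimal up to the factor $2k$. A pairwise model on a $d$-regular graph has $\Delta=2d+1$, so the constant in \eqref{introA} is optimal up to an additive $1$.

\paragraph{The Order $t^{-2}$.}
The second result allows the map to read the potentials as well as the estimate, as the optimizing projection does. The proof uses indistinguishable neighborhoods, a standard device in distributed computing \cite{Lin}.

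\begin{theorem}\label{lowB}
Let $r\ge1$ and consider the pairwise model on a chain of $n=2r+1$ nodes with two labels. For every map $(\theta,z)\mapsto P(\theta,z)\in\SL$ of radius $r$ there are $\theta$ and $z$ such that $f=\la\theta,\cdot\ra$ satisfies
\[
|f(P(\theta,z))-f^*|>|f(z)-f^*|+\Big(1+\frac1{108\,n^2}\Big)\|\theta\|\dist(z,\SL).
\]
\end{theorem}

\begin{proof}
Let $J$ be the indicator vector of the off-diagonal entries of the edge tables, and let $\ell=\|J\|^2=2(n-1)$. Put
\[
\xi_v(\mu)=\tfrac12(\mu_v(1)-\mu_v(0)),\qquad V(\mu)=\sum_{v<n}|\xi_v(\mu)-\xi_{v+1}(\mu)|.
\]
On $\SL$ we have $\la J,\mu\ra\ge V(\mu)$. Let $\mu^{(c)}\in\SL$ be the mixture of the all-zero and all-one labelings with weights $\frac12-c$ and $\frac12+c$. Put $\tau=1/(3n)$, choose $\eps>0$ with $\eps(\ell+\tau^2n)\le\tau/2$, and put $m=\eps\tau$. Note that $\eps\tau^2n=m/3$ and $1/(108n^2)=\tau^2/12$.

Each $\sigma\in\{\pm1\}^n$ defines an instance. Its objective is
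\[
f(\mu)=\la J,\mu\ra+\tau\sum_v\sigma_v\xi_v(\mu).
\]
Its estimate $z$ agrees with $\mu^{(-\sigma_vm)}-\eps J$ on the node $v$ and on the edge $\{v,v+1\}$. Since $n$ is odd, one of the points $\mu^{(\pm1/2)}$ has value at most $-\tau/2$. Hence
\begin{equation}\label{above}
f(z)=-\eps\ell-m/3\ge-\tau/2\ge f^*.
\end{equation}

We have $\|\theta\|^2=\ell+\tau^2n/2$. For constant $\sigma$, $\dist(z,\SL)^2\le\eps^2\ell$. For every $\sigma$, comparison with $\mu^{(0)}$ gives $\dist(z,\SL)^2\le\eps^2(\ell+4\tau^2n)$. By the inequality of arithmetic and geometric means, $\|\theta\|\dist(z,\SL)$ is at most $\eps\ell+m/12$ in the first case and $\eps\ell+3m/4$ in the second. Both numbers are at most $3\eps n$, so the factor $1+\tau^2/12$ adds at most $m/12$ to them.

Suppose that the asserted inequality fails on all these instances. By \eqref{above}, the output $\mu=P(\theta,z)$ then satisfies $f(\mu)-f(z)\le(1+\tau^2/12)\|\theta\|\dist(z,\SL)$. It follows that
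\begin{equation}\label{key}
V(\mu)+\tau\sum_v\sigma_v\xi_v(\mu)\le
\begin{cases}
-m/6&\text{for constant }\sigma,\\
m/2&\text{for every }\sigma.
\end{cases}
\end{equation}
Let $\sigma$ be constant and let $u$ be any node. Then $\sigma_v\xi_v\ge\sigma_u\xi_u-V$ for all $v$. So \eqref{key} gives $\frac23V+\frac13\sigma_u\xi_u\le-m/6$, and hence $\sigma_u\xi_u\le-m/2$.

Now take $\sigma_v=1$ for $v\le r$ and $\sigma_v=-1$ for $v>r$. Within radius $r$, node $1$ sees the same data as for $\sigma\equiv1$, and node $n$ sees the same data as for $\sigma\equiv-1$. Thus $\xi_1\le-m/2$ and $\xi_n\ge m/2$. This gives $V\ge m$ and, because $\xi$ changes sign, $|\xi_v|\le V$ for all $v$. The left side of \eqref{key} is therefore at least $\frac23V\ge\frac23m>m/2$, a contradiction.
\end{proof}

Together with Theorem~\ref{eucl}, this determines the best factor in front of $L\dist(z,\SL)$ for maps of radius $r$ on binary pairwise models. In the worst case over graphs it is $1+\Theta(r^{-2})$.

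\section{Conclusions}\label{concl}

An infeasible estimate can be repaired locally so that each block retains almost all of its original weight. This gives a loss linear in the infeasibility for every bounded separable convex objective. On local polytopes the best constant is the largest number of factors meeting a factor. For Lipschitz objectives, local maps approach the guarantee of the Euclidean projection at the optimal rate $t^{-2}$.

Three questions remain open. We do not know whether a map of constant radius can avoid the factor $2k$ in \eqref{polybound}. We have not determined the best dependence on $q$, $Q$ and $\Delta$ in Theorem~\ref{eucl}. Finally, our results do not cover hard constraints that admit no local resets, such as long chains of order constraints.

\end{document}
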